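# Sharp Worst-Case Scenario Bounds for Long-Only Portfolio Problems with Moment-Robust Second Order Dominance Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo, Xu and Zhang [9] approximate a distributionally robust second order dominance constraint by restricting a moment ambiguity set to $N$ scenarios. We determine the best possible accuracy of this scheme for their portfolio model. There are $m$ assets and no short sales, the returns lie in a compact subset of $[-1,1]^m$, the mean is known, and the covariance is known up to an entrywise tolerance of at most $\delta\le 1$. For $m\ge4$ and $N\ge m^2$, the worst-case uniform error in the constraint function under an optimal choice of scenarios is, up to absolute constants,
$$\Big(\sqrt{\delta}+\sqrt{\log(em/\nu)/\nu}\Big)N^{-2/(m-1)},\qquad \nu=\min\{m,\log N\}.$$
For large $m$, a small fixed accuracy $\epsilon$ therefore takes $m^{\Theta(1/\epsilon^2)}$ scenarios in the worst case when $\epsilon$ is well above $\sqrt\delta$, and exponentially many when it is well below. Both obstructions occur when the support is the whole cube and the benchmark is equally weighted. The exponential one then holds for the mean and covariance of any data in $[-\frac12,\frac12]^m$. For the other, we use secret sharing to encode a support condition in a specially constructed mean and covariance.

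**Key words.** Second order dominance, moment ambiguity, probability discretization, lower bounds, secret sharing

## 1 Introduction

Consider the portfolio problem
$$\begin{array}{ll}\min\limits_{x\in X}& f(x)\\ \text{s.t.}& v(x):=\sup\limits_{t\in\mathbb R}\ \sup\limits_{P\in\mathcal P}\mathbb E_P[H(x,t,\xi)]\le\tau,\end{array}\tag{1.1}$$
where $X:=\{x\in\mathbb R^m_+:\sum_jx_j=1\}$, $f$ is continuous, $\tau\ge0$, and
$$H(x,t,\xi):=(t-x^T\xi)_+-(t-Y(\xi))_+.$$
The vector of returns $\xi$ takes values in a compact set $\Xi\subset[-1,1]^m$, and the benchmark $Y:\Xi\to[-1,1]$ is continuous. The ambiguity set, assumed nonempty, is
$$\mathcal P:=\big\{P\in\mathscr P(\Xi):\ \mathbb E_P[\xi]=\mu,\ \ \|\mathbb E_P[(\xi-\mu)(\xi-\mu)^T]-\Sigma\|_*\le\delta\big\}.\tag{1.2}$$
Here $\mathscr P(\Xi)$ is the set of probability measures on $\Xi$ and $\|A\|_*:=\max_{i,j}|a_{ij}|$. We call $(\Xi,Y,\mu,\Sigma,\delta)$ an *instance* and $\delta$ its *tolerance*. When $\tau=0$, the constraint requires $x^T\xi$ to dominate $Y(\xi)$ in second order under every $P\in\mathcal P$.

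Dominance constraints and their robust versions are due to Dentcheva and Ruszczyński [6, 7]. Model (1.1)–(1.2) is that of Guo, Xu and Zhang [9, Example 4.2], with the returns normalized. Their scheme selects a *grid* $\Xi^N\subset\Xi$ of at most $N$ scenarios, sets $\mathcal P_N:=\{P\in\mathcal P:P(\Xi^N)=1\}$, and solves
$$\begin{array}{ll}\min\limits_{x\in X}& f(x)\\ \text{s.t.}& v_N(x):=\sup\limits_{t\in\mathbb R}\ \sup\limits_{P\in\mathcal P_N}\mathbb E_P[H(x,t,\xi)]\le\tau.\end{array}\tag{1.3}$$
For moment systems with a Slater point, they prove that $v_N\to v$ uniformly as the grid becomes dense [9, Proposition 3.1]. Convergence of feasible sets, optimal values and solutions follows. Accordingly, we call $\sup_{x\in X}(v(x)-v_N(x))$ the *error* of the grid and study
$$e_N:=\inf_{\Xi^N}\ \sup_{x\in X}\,\big(v(x)-v_N(x)\big),\tag{1.4}$$
with $v_N=-\infty$ if $\mathcal P_N$ is empty. The grid may depend on the whole instance, but not on $f$ or $\tau$.

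Several later papers quantify discretizations of this kind. Liu, Pichler and Xu [12] bound the Kantorovich distance between a moment ambiguity set and its discretization by a multiple of the covering radius of the grid. Moment equalities are treated in [5, 13], and Mei, Liu and Chen [14] obtain a covering radius bound for robust dominance over a Wasserstein ball. On the cube the covering radius is at least $N^{-1/m}$, so these estimates become useful only when $N$ is exponential in $m$. In related settings, Rujeerapaiboon et al. [17] establish worst-case limits for reducing a single distribution, and Aigner et al. [1] give multiplicative guarantees for clustering the scenarios of a distributionally robust program. These results leave open whether (1.3) really needs exponentially many scenarios.

This paper answers that question. Its contributions are the following.

- We determine the largest value of $e_N$ over instances with tolerance at most $\delta$, up to absolute constants, for all $m\ge4$, $N\ge m^2$ and $\delta\in[0,1]$ (Theorem 2.1). The number of scenarios required changes from polynomial to exponential in $m$ at an accuracy of order $\sqrt\delta$ (Corollary 2.1). The upper bound needs no Slater condition. It concerns the size of a grid, and we do not claim that the grid can be computed efficiently.
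- The extremal instances in Theorem 2.1 have special supports and a riskless benchmark, so we also treat the cube with the equally weighted benchmark. For fixed $\delta>0$ and large even $m$, every instance whose moments come from data in $[-\frac12,\frac12]^m$ needs exponentially many scenarios (Theorem 3.1). For $\delta\le m^{-3}$, large $m$ and $m^2\le N\le\exp(m^{1/25})$, suitably constructed moments attain the worst-case order (Theorem 3.2).
- We translate the bounds into statements on feasible sets and optimal values (Proposition 4.1). We also show that the polynomial bound cannot be obtained by estimating the distance between $\mathcal P$ and $\mathcal P_N$ in the metrics of [9] (Proposition 4.2).

The upper bound combines Maurey's sampling argument [4, 15] with the method of Dudley [8] and Bronshtein and Ivanov [3] for approximating convex sets. The factor $\sqrt{\log(em/\nu)/\nu}$ is familiar from Schütt's formula for entropy numbers [18]. The encoding in Theorem 3.2 adapts Shamir's secret sharing [19] and its use in private computation and verification [2, 10, 11].

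Throughout, $\|\cdot\|$ is the Euclidean norm, $\mathbf 1$ is the vector of ones, and $\mathbf 1_S$ is the indicator vector of a set $S$. Logarithms are natural, and the constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute. We often use
$$|H(x,t,\xi)-H(x',t,\xi)|\le|(x-x')^T\xi|,\qquad -|Y-x^T\xi|\le H(x,t,\xi)\le(Y-x^T\xi)_+.\tag{1.5}$$
The function $t\mapsto\mathbb E_P[H(x,t,\xi)]$ is convex on every interval that misses $Y(\Xi)$, nondecreasing to the left of $Y(\Xi)$, and nonincreasing to its right. Hence $t$ may be restricted to $Y(\Xi)$, as in [9]. Since $H=0$ for $t\le-1$, we have $0\le v_N\le v\le2$ whenever $\mathcal P_N\ne\emptyset$.

## 2 Discrete approximation of the robust constraint

In this section $m\ge4$. Let $\mathcal E(m,N,\delta)$ be the supremum of $e_N$ over all instances with $m$ assets and tolerance at most $\delta$. For $N\ge m^2$, put
$$\nu:=\min\{m,\log N\},\qquad\Lambda:=\log(em/\nu),\qquad\rho:=\sqrt{\Lambda/\nu}.\tag{2.6}$$
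Since $m\ge\nu\ge2\log m\ge e$, we have $\Lambda\ge1$ and $1/m\le\rho^2\le1/2$.

**Theorem 2.1 (Optimal error of program (1.3))** *There are absolute constants $c,C>0$ such that, for all $m\ge4$, $N\ge m^2$ and $\delta\in[0,1]$,*
$$c\,(\sqrt\delta+\rho)\,N^{-2/(m-1)}\le\mathcal E(m,N,\delta)\le C\,(\sqrt\delta+\rho)\,N^{-2/(m-1)}.\tag{2.7}$$

For $N\le e^m$, the last factor is of order one. In that range, more scenarios reduce the term $\rho$ at a logarithmic rate and do not change the order of the term $\sqrt\delta$. We prove the theorem at the end of Section 2.2.

### 2.1 Upper bounds

Our grids are unions of the supports of worst-case distributions. We first record two standard facts.

**Lemma 2.1** *For each $x\in X$ there are $P_x\in\mathcal P$ with at most $m^2$ atoms and $g_x\in\mathbb R^m$ such that $|g_x^Th|\le\mathbb E_{P_x}|h^T\xi|$ for all $h$, and*
$$v(x')\ge v(x)+g_x^T(x'-x),\quad\forall x'\in X.\tag{2.8}$$
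*If the grid contains the support of $P_x$, then (2.8) also holds with $v_N(x')$ on the left.*

**Proof.** The set $\mathcal P$ is weakly compact and $Y(\Xi)$ is compact, so $v(x)$ is attained at some pair $(P,t)$. Apply Carathéodory's theorem to the continuous map $\xi\mapsto(\xi,(\xi_i\xi_j)_{i\le j},H(x,t,\xi))$. It gives a measure $P_x$ under which this map has the same expectation as under $P$, with at most $\frac12(m+1)(m+2)+1\le m^2$ atoms. In particular, $P_x\in\mathcal P$.

Put $g_x:=-\mathbb E_{P_x}[\xi\,1_{\{x^T\xi<t\}}]$. Convexity of the positive part gives
$$\mathbb E_{P_x}[H(x',t,\xi)]\ge v(x)+g_x^T(x'-x),$$
and the assertions follow. ■

Let $X_k:=\{x\in X:kx\in\mathbb Z^m\}$ for $k\ge1$. Its cardinality $\binom{m+k-1}{k}$ lies between $m$ and $m^k$, and is at most $(2em/k)^k$ when $k\le m$. Also $|X_m|\le4^m$.

**Lemma 2.2 (Maurey [15])** *Let $A$ be positive semidefinite. For every $x\in X$ there is $z\in X_k$ with $(x-z)^TA(x-z)\le\max_ja_{jj}/k$.*

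**Proof.** Let $z$ be the average of $k$ independent coordinate vectors, each equal to the $j$-th one with probability $x_j$. The expectation of the left side is at most $\sum_jx_ja_{jj}/k$. ■

**Proposition 2.1** *For every instance with tolerance at most $\delta$, the following assertions hold.*

*(i) For each $k\ge1$, some grid of at most $m^2|X_k|$ points has error at most $2\sqrt{1/k+8\delta}$.*

*(ii) For each $\eta\in(0,1]$, some grid of at most $(80/\eta)^{m-1}$ points has error at most $\frac14\eta^2\sqrt{1/m+2\delta}$.*

**Proof.** Fix $P_0\in\mathcal P$ and let $M:=\mathbb E_{P_0}[\xi\xi^T]$, whose diagonal entries are at most one. The second moments of any $P\in\mathcal P$ differ from $M$ by at most $2\delta$ entrywise. Thus
$$\big(\mathbb E_P|h^T\xi|\big)^2\le h^TMh+2\delta\|h\|_1^2,\quad\forall P\in\mathcal P,\ h\in\mathbb R^m.\tag{2.9}$$

Part (i). Take the union of the supports of $P_z$ for $z\in X_k$. Then $v_N=v$ on $X_k$. Given $x$, choose $z$ by Lemma 2.2 with $A=M$. Since $\|x-z\|_1\le2$, (1.5) and (2.9) show that each of $v$ and $v_N$ changes by at most $\sqrt{1/k+8\delta}$ between $x$ and $z$.

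Part (ii). Let $A:=M+2\delta mI$ and $D:=\sqrt{1/m+2\delta}$. By Lemma 2.2, $X$ is covered by the cells
$$K_z:=\{x\in X:\|A^{1/2}(x-z)\|\le D\},\quad z\in X_m.$$
The space $U:=\{A^{1/2}h:\mathbf 1^Th=0\}$ has dimension at most $m-1$. Lemma 2.1 and (2.9) give $|g_x^Th|\le\|A^{1/2}h\|$. Hence there is $w_x\in U$ with $\|w_x\|\le1$ such that $g_x^Th=w_x^TA^{1/2}h$ whenever $\mathbf 1^Th=0$.

On $K_z$, define $J(x):=D^{-1}A^{1/2}(x-z)+w_x$. This map takes values in the ball of radius 2 in $U$. Select a maximal subset of $K_z$ whose images are pairwise more than $\eta$ apart. By comparison of volumes, it has at most $(1+4/\eta)^{m-1}\le(5/\eta)^{m-1}$ elements. Let the grid be the union of the supports of $P_{x'}$ over the selected points $x'$ of all cells. Since $m^24^m\le16^{m-1}$, it has the stated size.

For $x\in K_z$, there is a selected $x'\in K_z$ with $\|J(x)-J(x')\|\le\eta$. Lemma 2.1 gives
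$$v_N(x)\ge v(x')+g_{x'}^T(x-x')\ge v(x)-(g_x-g_{x'})^T(x-x').$$
Using $a^Tb\le\frac14\|a+b\|^2$, we conclude that
$$v(x)-v_N(x)\le D\,(w_x-w_{x'})^T\big(D^{-1}A^{1/2}(x-x')\big)\le\tfrac14D\|J(x)-J(x')\|^2\le\tfrac14D\eta^2.\qquad■$$

**Remark 2.1** The proof allows $l$ further conditions $\mathbb E_P[\varphi_i(\xi)]\le0$ in (1.2), with $\varphi_i$ continuous. Each $P_x$ then has at most $m^2+l$ atoms, so the grid sizes are multiplied by $1+l/m^2$.

### 2.2 Lower bounds

The instances in this subsection have $Y\equiv0$. If $\mathbb E_P[x^T\xi]=0$, then
$$\sup_{t\in\mathbb R}\mathbb E_P[(t-x^T\xi)_+-t_+]=\mathbb E_P[(-x^T\xi)_+]=\tfrac12\mathbb E_P|x^T\xi|.\tag{2.10}$$
We need two ways of finding a portfolio that a given grid overlooks. The first uses portfolios with nearly equal weights.

**Lemma 2.3** *Let $\gamma:=10^{-3}N^{-2/(m-1)}$. Given at most $N$ points $w^i$ in the unit ball, there is $x\in X$ such that $u:=x/\|x\|$ satisfies $\|u\|_\infty\le2/\sqrt m$ and $|u^Tw^i|\le1-\gamma$ for all $i$.*

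**Proof.** Every $z\in[1,2]^m$ has $\sqrt m\le\|z\|\le2\sqrt m$. Those with $|z^Tw^i|>(1-\gamma)\|z\|$ lie in a cylinder of length $4\sqrt m$ and radius $\sqrt{8m\gamma}$. The unit ball of $\mathbb R^d$ has volume at most $(2\pi e/d)^{d/2}$, so the cylinder has volume at most
$$4\sqrt m\,\Big(\frac{16\pi e\,m\gamma}{m-1}\Big)^{(m-1)/2}\le(750\gamma)^{(m-1)/2}<\frac1N.$$
Some $z\in[1,2]^m$ therefore avoids all the cylinders. Take $x:=z/\|z\|_1$. ■

The second uses portfolios with few assets. Call $k$ *admissible* if $k=\ell^2+1$ for an odd positive integer $\ell$. Every interval $[a,5a]$ with $a\ge2$ contains an admissible number. For admissible $k\le q$, put $n:=5\ell$ and
$$\mathcal Z:=\big\{(\zeta,\beta)\in\{-n,\dots,n\}^q\times\{0,1\}:\ \beta\,(\|\zeta\|^2-k)=0\big\}.$$
For a $k$-element set $S\subset\{1,\dots,q\}$, let $G_S(\zeta):=\mathbf 1_S^T\zeta/k$.

**Lemma 2.4** *The following assertions hold.*

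*(i) For each $S$ there is a distribution $B_S$ on $\mathcal Z$ with $\mathbb E|G_S|=0.9$ and*
$$\mathbb E[\beta]=0.9,\qquad\mathbb E[\zeta]=\mathbb E[\beta\zeta]=0,\qquad\mathbb E[\zeta\zeta^T]=0.9\,kI.\tag{2.11}$$

*(ii) Suppose $1\le N<(q/(16k))^{k/4}$. Given at most $N$ points of $\mathcal Z$, there is $S$ such that $|G_S|\le\frac12$ at all those with $\beta=1$.*

**Proof.** Part (i). With probability $0.9$, let $\beta=1$ and $\zeta=\pm\mathbf 1_S$ with a fair sign. Otherwise let $\beta=0$ and choose $\zeta$ as follows. On $S$ it is $3\ell$ times a uniformly random sign vector with sum zero, which is possible since $k$ is even. The remaining coordinates are independent of these and of each other. They are symmetric on $\{0,\pm n\}$ with variance $9k\le n^2$.

Distinct signs on $S$ have correlation $-1/(k-1)=-1/\ell^2$. Therefore
$$\mathbb E[\zeta\zeta^T\mid\beta=0]=9(kI-\mathbf 1_S\mathbf 1_S^T),$$
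which yields (2.11). Moreover, $|G_S|=\beta$.

Part (ii). If $\beta=1$, the integer vector $\zeta$ has at most $k$ nonzero entries. A uniformly random $S$ contains at least $k/4$ of them with probability at most
$$2^k(k/q)^{k/4}=(16k/q)^{k/4}<1/N.$$
Hence some $S$ contains fewer than $k/4$ nonzero entries of each such given point. The Cauchy–Schwarz inequality then gives $|G_S|\le\sqrt{k/4}\,\sqrt k/k=\frac12$. ■

**Proposition 2.2** *Let $N\ge1$ and $\gamma:=10^{-3}N^{-2/(m-1)}$.*

*(i) For each $\delta\in(0,1]$, some instance with tolerance $\delta$ has $e_N\ge\gamma\sqrt\delta/4$.*

*(ii) Some instance with tolerance zero has $e_N\ge\gamma/(112\sqrt m)$.*

*(iii) If $k$ is admissible and $N<((m-1)/(16k))^{k/4}$, some instance with tolerance zero has $e_N\ge0.015/\sqrt k$.*

**Proof.** Recall that $\|x\|\ge m^{-1/2}$ on $X$.

Part (i). Let $r:=\frac12\sqrt{\delta m}$ and
$$\Xi:=\{\xi:\|\xi\|\le r,\ \|\xi\|_\infty\le\sqrt\delta\},\qquad\mu=0,\qquad\Sigma=0.$$
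Every distribution on $\Xi$ with mean zero belongs to $\mathcal P$. Apply Lemma 2.3 to the grid points divided by $r$. The points $\pm ru$ lie in $\Xi$, so (2.10) gives $v(x)\ge\frac12r\|x\|$. On the other hand, $v_N(x)\le\frac12(1-\gamma)r\|x\|$.

Part (ii). Write $z:=14\xi$. Let $\Xi$ consist of the points of $[-1,1]^m$ with $\|z\|^2\in\{1,5m-1\}$, and prescribe $\mathbb E[z]=0$ and $\mathbb E[zz^T]=\frac52I$. Taking traces shows that every $P\in\mathcal P$ gives mass $\frac12$ to each of the two spheres. Apply Lemma 2.3 to the vectors $z$ of the grid points on the inner sphere, obtaining $x$ and $u$.

We first construct an orthonormal basis of $u^\perp$ with small entries. The real Fourier basis $f_0,\dots,f_{m-1}$ of $\mathbb R^m$ has $f_0=\mathbf 1/\sqrt m$ and $\|f_j\|_\infty\le\sqrt{2/m}$. Put $h:=u+f_0$, so that $\|h\|^2\ge2$ and $\|h\|_\infty\le3/\sqrt m$. The reflection $I-2hh^T/\|h\|^2$ sends $f_0$ to $-u$. It therefore sends the other $f_j$ to an orthonormal basis $f'_1,\dots,f'_{m-1}$ of $u^\perp$. Since $|h^Tf_j|=|u^Tf_j|\le1$ for $j\ge1$, we have $\|f'_j\|_\infty\le5/\sqrt m$.

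Let $z=\pm u$ with probability $\frac12$, and otherwise let
$$z=\pm2u\pm\sqrt{5(m-1)}\,f'_j,$$
with independent fair signs and uniform $j$. These points lie on the two spheres and satisfy $\|z\|_\infty\le2+5\sqrt5<14$. Their mean is zero, and their second moment matrix is
$$\tfrac12uu^T+\tfrac12\big(4uu^T+5(I-uu^T)\big)=\tfrac52I.$$
This distribution thus belongs to $\mathcal P$, and it has $\mathbb E|u^Tz|=\frac32$.

For $P\in\mathcal P_N$, half of the mass has $|u^Tz|\le1-\gamma$. The identity $|a|=1+\frac14a^2-\frac14(2-|a|)^2$ then gives
$$\mathbb E_P|u^Tz|\le\tfrac{13}8-\tfrac18(1+\gamma)^2\le\tfrac32-\tfrac\gamma4.$$
By (2.10), $v(x)-v_N(x)\ge\frac12\cdot\frac{\|x\|}{14}\cdot\frac\gamma4$.

Part (iii). Let $q:=m-1$ and $\Xi:=\{(\zeta/n,\beta):(\zeta,\beta)\in\mathcal Z\}$, with the moments (2.11). Given a grid, choose $S$ by Lemma 2.4(ii), and let $x$ have equal weights on $S$. Then $x^T\xi=G_S/n$ and $v(x)\ge0.45/n$. Every $P\in\mathcal P_N$ has $\mathbb E_P[G_S^2]=0.9$, so
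$$\mathbb E_P|G_S|\le\tfrac12P(\beta=1)+\sqrt{P(\beta=0)\,\mathbb E_P[G_S^2]}=0.45+0.3=0.75.\tag{2.12}$$
Thus $v(x)-v_N(x)\ge0.075/n\ge0.015/\sqrt k$. ■

**Proof of Theorem 2.1.** We begin with the upper bound. If $N\ge80^{m-1}$, apply Proposition 2.1(ii) with $\eta=80N^{-1/(m-1)}$ and use $1/m\le\rho^2$.

Otherwise $N^{-2/(m-1)}\ge80^{-2}$, and it suffices to obtain an error of $O(\sqrt\delta+\rho)$. Let $k:=\lfloor\nu/(15\Lambda)\rfloor$. If $k=0$, then $\rho^2>1/15$, and the support of a single $P_x$ is a grid with error at most 2. If $k\ge1$, monotonicity of $a\mapsto a\log(2em/a)$ on $(0,m]$ gives
$$\log|X_k|\le\frac{\nu}{15\Lambda}\big(\Lambda+\log(30\Lambda)\big)\le\frac\nu3.$$
Hence $m^2|X_k|\le|X_k|^3\le N$. Since $1/k\le30\rho^2$, Proposition 2.1(i) gives the required error.

For the lower bound, it is enough to obtain each of the two terms separately. Proposition 2.2(i) supplies the term with $\sqrt\delta$. If $\log N>10^{-7}m$, then $\rho=O(m^{-1/2})$, and Proposition 2.2(ii) supplies the term with $\rho$.

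In the remaining case, $\nu=\log N\le10^{-7}m$. Choose an admissible $k\in[9\rho^{-2},45\rho^{-2}]$. Then
$$\frac{m-1}{16k}\ge\frac m{1440\,\nu}\ge\Big(\frac{em}\nu\Big)^{1/2},\qquad\text{so}\qquad\Big(\frac{m-1}{16k}\Big)^{k/4}\ge e^{k\Lambda/8}\ge N^{9/8}.$$
Proposition 2.2(iii) gives $\mathcal E(m,N,\delta)\ge0.002\rho$. ■

**Corollary 2.1** *Let $\delta\in[0,1]$ and $\epsilon>0$, and let $N^*$ be the least $N$ with $\mathcal E(m,N,\delta)\le\epsilon$.*

*(i) If $\max\{8\sqrt\delta,m^{-1/3}\}\le\epsilon\le10^{-3}$, then $N^*=m^{\Theta(1/\epsilon^2)}$.*

*(ii) In all cases, $N^*\ge\big(\sqrt\delta/(4000\,\epsilon)\big)^{(m-1)/2}$.*

**Proof.** For (i), Proposition 2.1(i) with $k=\lceil8/\epsilon^2\rceil$ gives $N^*\le m^{k+2}$. Conversely, choose an admissible $k$ between $\frac15(100\epsilon)^{-2}$ and $(100\epsilon)^{-2}$. Then $0.015/\sqrt k>\epsilon$ and $(m-1)/(16k)\ge m^{1/3}$, so Proposition 2.2(iii) gives $N^*\ge m^{k/12}$. Assertion (ii) follows from Proposition 2.2(i). ■

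## 3 The cube with the equally weighted benchmark

One might suspect that the lower bounds are caused by the unusual supports in Section 2.2. To examine this, we fix
$$\Xi=[-1,1]^m,\qquad Y(\xi)=\mathbf 1^T\xi/m\tag{3.13}$$
throughout this section. This benchmark is the one used in the experiments of [9].

### 3.1 Fixed positive tolerance

Let $m$ be even, and let $s$ be uniform on the sign vectors with $\mathbf 1^Ts=0$. The portfolio $x_s:=(\mathbf 1-s)/m$ has equal weights on a random half of the assets.

We can generate $s$ by pairing the coordinates at random and giving opposite random signs within each pair. Conditionally on the pairing, $s^Tz$ is a Rademacher sum whose squared coefficients add up to at most $2\|z\|^2$. The second moment bound and the standard maximal inequality for such sums yield
$$\mathbb E_s|s^Tz|\le\sqrt2\,\|z\|,\qquad\mathbb E_s\max_{i\le N}|s^Tz^i|\le2\sqrt{\log(2N)}\,\max_{i\le N}\|z^i\|.\tag{3.14}$$

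**Theorem 3.1** *Assume: (a) (3.13) holds, $m$ is even and $\delta>0$; (b) $\mu$ and $\Sigma$ are the mean and covariance of a distribution on $[-\frac12,\frac12]^m$. Put*
$$\delta_0:=\min\{\delta,\tfrac18\},\qquad\theta:=\sqrt{\delta_0/8},\qquad\kappa:=\min\{1,\ \delta+\operatorname{tr}(\Sigma)/m\}^{1/2}.$$
*Then, for every grid with $\mathcal P_N\neq\emptyset$,*
$$\mathbb E_s\big[(\theta-v(x_s))_+\big]\le\frac1{\sqrt m},\qquad\mathbb E_s[v_N(x_s)]\le\frac{1+\kappa\sqrt{\log(2N)}}{\sqrt m}.\tag{3.15}$$
*In particular, if $m\ge512/\delta_0$ and $e_N\le\theta/4$, then $N\ge\frac12\exp\big(\delta_0m/(32\kappa^2)\big)$.*

Condition (b) holds for the empirical moments of any data in which no return exceeds 50% in absolute value. To interpret (3.15), fix $\delta>0$ and $\tau\in(0,\theta)$, and let $m\to\infty$ with $\log N=o(m)$. By Markov's inequality, all but a vanishing fraction of the portfolios $x_s$ are feasible for (1.3) and infeasible for (1.1), however the grid is chosen.

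**Proof of Theorem 3.1.** Note that $Y-x_s^T\xi=s^T\xi/m$. Let $\xi^0$ have the distribution in (b), and put $\xi':=\mu+\sqrt2(\xi^0-\mu)$. Then $\|\xi'\|_\infty\le\sqrt2-\frac12<1$.

Let $P_s$ give mass $\frac14$ to each of the points $\mu\pm\sqrt{2\delta_0}\,s$ and mass $\frac12$ to the law of $\xi'$. This distribution is supported on the cube, with mean $\mu$ and covariance $\Sigma+\delta_0ss^T$. Hence $P_s\in\mathcal P$.

Take $t:=Y(\mu)$. At the two points we have $Y=t$, and so $H(x_s,t,\xi)=(s^T\xi/m)_+$. Applying (1.5) to the remaining mass gives
$$v(x_s)\ge\frac{\sqrt{2\delta_0}}4-\frac{|s^T\mu|}{4m}-\frac{\mathbb E|s^T\xi'|}{2m}.$$
The first term equals $\theta$. Since $\|\mu\|\le\frac12\sqrt m$ and $\|\xi'\|\le\sqrt m$, the first inequality in (3.15) follows from (3.14).

Now let $u^i:=(\xi^i-\mu)/\|\xi^i-\mu\|$ for each grid point $\xi^i$, with $u^i:=0$ if $\xi^i=\mu$. Every $P\in\mathcal P_N$ has mean $\mu$ and satisfies $\mathbb E_P\|\xi-\mu\|\le\kappa\sqrt m$. By (1.5), for every $t$,
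$$\mathbb E_P[H(x_s,t,\xi)]\le\frac{|s^T\mu|}m+\frac{\mathbb E_P|s^T(\xi-\mu)|}{2m}\le\frac{|s^T\mu|}m+\frac\kappa{2\sqrt m}\max_i|s^Tu^i|.$$
Together with (3.14), this proves the second inequality. Consequently,
$$e_N\ge\theta-\frac{2+\kappa\sqrt{\log(2N)}}{\sqrt m},$$
which implies the last assertion. ■

### 3.2 Zero or small tolerance

We next show that the exponent $1/\epsilon^2$ is also necessary under (3.13).

**Theorem 3.2** *There are absolute constants $c>0$ and $m_0$ with the following property. Let $m\ge m_0$ and $m^2\le N\le\exp(m^{1/25})$. Then some distribution on the cube has mean $\mu$ and covariance $\Sigma$ such that, under (3.13) and for every $\delta\in[0,m^{-3}]$,*
$$e_N\ge c\sqrt{\frac{\log m}{\log N}}.$$

In this range, the bound has the same order as the upper bound in (2.7). Positive values of $\delta$ are included, so strict feasibility of the covariance inequalities does not remove the obstruction.

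The plan is to impose the equation defining $\mathcal Z$ through the moments of auxiliary assets. It is classical that pairwise moments can enforce logical relations; see Pitowsky [16]. The difficulty is that a single pair $(\mu,\Sigma)$ must serve all the distributions $B_S$. If the auxiliary assets simply recorded the steps in computing $\|\zeta\|^2$, their moments would depend on $S$. We therefore carry out the computation on secret shares, so that no two recorded values reveal anything about $S$.

A *straight-line program* is a sequence of additions and multiplications. Each operand is a constant, an input or the result of an earlier operation, and the output is the result of the last operation.

**Lemma 3.1** *Assume: (a) $p>7$ is prime, and $F$ is a polynomial of degree at most three in $d$ variables over $\mathbb F_p$, computed by a straight-line program with $L\ge1$ operations; (b) $\mathcal B$ is a nonempty family of distributions on $\{b\in\{\pm1\}^d:F(b)=0\}$, all with the same first and second moments.*

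*Then there are an integer $m'=O((d+L)p^6)$, a real quadratic polynomial $\Psi$ on $\mathbb R^{m'}$, and for each $B\in\mathcal B$ a distribution $\widetilde B$ on $\{\pm1\}^{m'}$, such that the following assertions hold.*

*(i) Under $\widetilde B$, the first $d$ coordinates have law $B$. The first and second moments of $\widetilde B$ do not depend on $B$.*

*(ii) $\Psi$ vanishes on the support of every $\widetilde B$, and the absolute values of its coefficients add up to at most $5m'^2$.*

*(iii) On $\{\pm1\}^{m'}$ we have $\Psi\ge0$, and $\Psi\ge1$ whenever the first $d$ coordinates are not a zero of $F$.*

**Proof.** Draw $b$ from $B$, and independently draw uniform vectors $r,r'\in\mathbb F_p^d$. Define the shares
$$b(a):=b+ar+a^2r',\quad a=1,\dots,7.$$
As a polynomial in $a$, $F(b(a))$ has degree at most six. Lagrange interpolation gives fixed $\lambda_1,\dots,\lambda_7\in\mathbb F_p$ such that, for all $b,r,r'$,
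$$F(b)=\sum_{a=1}^7\lambda_aF(b(a)).\tag{3.16}$$
Since $F(b)=0$, the vector $(\lambda_aF(b(a)))_{a=1}^7$ lies in $W:=\{w\in\mathbb F_p^7:\sum_aw_a=0\}$. Write it as $w^1+w^2+w^3$, where $w^1$ and $w^2$ are new independent uniform elements of $W$.

Consider the following random variables, which we call *registers*:

- (R1) for each $i\le d$, the sign $b_i$ and, separately, the triple $(b_i,r_i,r'_i)$;
- (R2) for each $a$ and each operation of the program run on $b(a)$, the pair of its operands;
- (R3) for each $a$, the triple $(w^1_a,w^2_a,w^3_a)$;
- (R4) for each $h\in\{1,2,3\}$, the vector $w^h\in W$.

There are $2d+7L+10$ registers, each ranging over a set of at most $p^6$ values.

We claim that the joint law of any two registers does not depend on $B$. Each register carries exactly one index of type $i$, $a$ or $h$. Choose $i,i'$, distinct $a,a'$ and distinct $h,h'$ that include the indices of the two registers, and put
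$$V:=(b(a),b(a'),w^h,w^{h'}).$$
For fixed $b$, the map $(r,r')\mapsto(b(a),b(a'))$ is a bijection. For fixed $(b,r,r')$, so is the map $(w^1,w^2)\mapsto(w^h,w^{h'})$ of $W^2$. Hence $V$ is uniform and independent of $b$.

Both registers are fixed functions of $(b_i,b_{i'},V)$. This is immediate for (R2) and (R4). For (R1), the values $b_i$, $b_i(a)$ and $b_i(a')$ determine $r_i$ and $r'_i$. For (R3), two entries are part of $V$, and the three entries add up to $\lambda_aF(b(a))$. Finally, the joint law of the signs $b_i,b_{i'}$ is determined by their first and second moments. The claim now follows from (b).

For each register $R$ and each value $\alpha$ in its range, introduce a coordinate $\xi_{R,\alpha}$ equal to $1$ if $R=\alpha$ and to $-1$ otherwise. List the coordinates $\xi_{b_i,1}=b_i$ first, and let $\widetilde B$ be the law of the resulting vector. The claim proves (i).

Put $z_{R,\alpha}:=(1+\xi_{R,\alpha})/2$ and define
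$$\Psi:=\sum_R\Big(\sum_\alpha z_{R,\alpha}-1\Big)^2+\sum z_{R,\alpha}\,z_{R',\alpha'}.$$
The last sum runs over all pairs for which the event $\{R=\alpha,\ R'=\alpha'\}$ has probability zero, including those with $R=R'$. By the claim, $\Psi$ does not depend on $B$. Assertion (ii) is immediate.

On sign vectors, $\Psi$ is a nonnegative integer. Suppose it vanishes at a sign vector. That vector assigns exactly one value to each register, and any two assigned values occur together with positive probability. The assignment therefore satisfies every relation of the construction that involves at most two registers. In particular:

- each sign in (R1) agrees with its triple;
- each operand in (R2) is the prescribed constant, share or earlier result;
- the entries of the triple (R3) with index $a$ add up to $\lambda_a$ times the output of run $a$;
- those entries agree with the vectors in (R4).

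By induction along the program, run $a$ has output $F(b(a))$. Then (3.16) gives $F(b)=\sum_h\sum_aw^h_a=0$. This proves (iii). ■

**Proof of Theorem 3.2.** Let $q:=\lfloor m^{1/11}\rfloor$, and choose an admissible $k$ with
$$9\,\frac{\log N}{\log q}\le k\le45\,\frac{\log N}{\log q}.$$
For large $m$ we have $16k\le\sqrt q$. Thus $(q/(16k))^{k/4}\ge q^{k/8}>N$, and Lemma 2.4 applies. Also $n\le5\sqrt k=O(q^{1/4})$.

We first express $\mathcal Z$ in terms of signs. For $b=(b_0,(b_{ji})_{j\le q,\,i\le2n})$, put
$$\beta(b):=\frac{1+b_0}2,\qquad\zeta_j(b):=\frac12\sum_{i=1}^{2n}b_{ji}.$$
The pair $(\zeta(b),\beta(b))$ belongs to $\mathcal Z$ exactly when
$$F(b):=(1+b_0)\Big(\sum_j\Big(\sum_ib_{ji}\Big)^2-4k\Big)=0.$$
Choose a prime $p\in(8n^2q,16n^2q]$. Since $|F(b)|\le8n^2q$, this equation holds over the integers if and only if it holds in $\mathbb F_p$.

For each $S$, draw $(\zeta,\beta)$ from $B_S$ and then draw $b$ uniformly from its preimage. Given $(\zeta,\beta)$, the blocks of $b$ are independent, $b_0=2\beta-1$, and
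$$\mathbb E[b_{ji}\mid\zeta,\beta]=\frac{\zeta_j}n,\qquad\mathbb E[b_{ji}b_{ji'}\mid\zeta,\beta]=\frac{4\zeta_j^2-2n}{2n(2n-1)}\quad(i\ne i').$$
By (2.11), the first and second moments of $b$ do not depend on $S$.

Apply Lemma 3.1, with $d,L=O(nq)$ and $p=O(q^{3/2})$. It extends $b$ to a sign vector $\tilde b$ of dimension $m'=O(q^{41/4})$, which is at most $m/2$ for large $m$. Let $P_S$ be the law of $(\tilde b,-\tilde b,0)\in[-1,1]^m$. These laws have a common mean $\mu$ and covariance $\Sigma$, which define our instance. Under each of them, $Y=0$.

Let $x_S$ have equal weights on the $2nk$ coordinates $b_{ji}$ with $j\in S$. Under $P_S$ its return is $G_S(\zeta)/n$. Hence $x_S^T\mu=0$, and (2.10) gives
$$v(x_S)\ge0.45/n.\tag{3.17}$$

Now fix a grid. For $\xi\in\Xi$, let $\hat\xi$ be the vector of signs of its first $m'$ coordinates, with $\operatorname{sign}0=1$. Let $(\hat\zeta,\hat\beta)$ be computed from the first $d$ of these signs. Apply Lemma 2.4(ii) to those pairs $(\hat\zeta,\hat\beta)$ that come from grid points and lie in $\mathcal Z$. This determines $S$.

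Let $P\in\mathcal P_N$. Its mean is that of $P_S$, and its second moments are within $\delta$ of those of $P_S$. Thus $\mathbb E_P|Y|\le\sqrt\delta$, and
$$\mathbb E_P|\xi_j-\hat\xi_j|\le\mathbb E_P[1-\xi_j^2]\le\delta,\quad j\le m'.$$
It follows that the first and second moments of $\hat\xi$ are within $\delta$ and $3\delta$, respectively, of those of $\tilde b$. By Lemma 3.1(ii) and (iii),
$$P\big((\hat\zeta,\hat\beta)\notin\mathcal Z\big)\le\mathbb E_P[\Psi(\hat\xi)]\le15m^2\delta.$$
Using $|G_S(\hat\zeta)|/n\le1$ on this exceptional event and arguing as in (2.12) elsewhere, we obtain
$$\mathbb E_P|x_S^T\xi|\le\delta+15m^2\delta+\frac{0.9+\delta}{2n}+\sqrt{(0.1+\delta)\Big(\frac{0.9}{n^2}+3\delta\Big)}\le\frac{0.75}n+O(1/m).$$
Replacing $Y$ by zero changes $H$ by at most $|Y|$. Therefore (2.10) gives $v_N(x_S)\le0.375/n+O(1/m)$. By (3.17), the error is at least $0.05/n\ge0.01/\sqrt k$ for large $m$. Since $k=O(\log N/\log m)$, the theorem follows. ■

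## 4 Stability analysis

We now relate the preceding bounds to the other convergence statements of [9].

### 4.1 Feasible sets and optimal values

Let $\mathcal F(\tau)$ and $\mathcal F_N(\tau)$ be the feasible sets of (1.1) and (1.3), and let $\vartheta$ and $\vartheta_N$ be their optimal values. An infeasible problem has value $+\infty$.

**Proposition 4.1 (Stability of program (1.3))** *Let $m\ge4$, and consider a grid with finite error $\epsilon$. Then the following assertions hold.*

*(i) $\mathcal F(\tau)\subset\mathcal F_N(\tau)\subset\mathcal F(\tau+\epsilon)$ for all $\tau\ge0$, and no smaller number than $\epsilon$ has this property.*

*(ii) Suppose that $Y=y^T\xi$ with $y\in X$, that $\tau>0$, and that $f$ has Lipschitz modulus at most one for $\|\cdot\|_1$. Then $0\le\vartheta-\vartheta_N\le2\epsilon/\tau$.*

*(iii) There are $\tau>0$ and a linear $f$ with coefficients in $[-1,1]$ such that $\vartheta-\vartheta_N\ge\epsilon/2$.*

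**Proof.** By (1.5), $v$ and $v_N$ are continuous, so the error is attained at some $\bar x$. The inclusions in (i) follow from $v-\epsilon\le v_N\le v$. The choice $\tau=v_N(\bar x)$ shows that $\epsilon$ cannot be reduced.

For (ii), note that $v$ is convex and $v(y)=0$. If $x\in\mathcal F_N(\tau)$, then $(\tau x+\epsilon y)/(\tau+\epsilon)$ belongs to $\mathcal F(\tau)$. Its $\ell_1$ distance from $x$ is at most $2\epsilon/\tau$.

For (iii), we may assume $\epsilon>0$. Take $\tau:=v_N(\bar x)+\epsilon/2$ and $f(x):=-g_{\bar x}^Tx$, where $\|g_{\bar x}\|_\infty\le1$ by Lemma 2.1. Then $\vartheta_N\le f(\bar x)$, whereas (2.8) gives $f(x)\ge f(\bar x)+\epsilon/2$ on $\mathcal F(\tau)$. ■

### 4.2 Distance between the ambiguity sets

The analysis in [9] bounds $v-v_N$ by the Hausdorff distance $\mathscr H(\mathcal P,\mathcal P_N)$ induced by the pseudo-metric
$$\mathscr D(P,Q):=\sup_{x\in X,\ t\in Y(\Xi)}\big|\mathbb E_P[H(x,t,\xi)]-\mathbb E_Q[H(x,t,\xi)]\big|.$$
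This step can cost exponentially many scenarios, even when the covariance is known exactly.

**Proposition 4.2** *Assume (3.13), with $m$ even, $\mu=0$, $\Sigma=\frac14I$ and $\delta=0$. Then every grid with $\mathcal P_N\ne\emptyset$ satisfies*
$$\mathscr H(\mathcal P,\mathcal P_N)\ge\frac1{16}-2\sqrt{\frac{\log(2N)}m}.$$

**Proof.** For a sign vector $s$ with sum zero, let $Q_s\in\mathcal P$ have independent coordinates. If $s_j=1$, let $\xi_j$ be uniform on $\{\pm\frac12\}$. If $s_j=-1$, let it take the values $-1,0,1$ with probabilities $\frac18,\frac34,\frac18$. Writing $\mathbf e_j$ for the coordinate vectors, put
$$\psi_s(\xi):=\frac1m\sum_js_jH(\mathbf e_j,0,\xi)=\frac1m\sum_js_j(-\xi_j)_+.$$
Then $\mathbb E_{Q_s}[\psi_s]=\frac1{16}$. By (3.14), some $s$ satisfies $|\psi_s|\le2\sqrt{\log(2N)/m}$ on the whole grid. The assertion follows because $\mathscr D(Q_s,P)\ge\mathbb E_{Q_s}[\psi_s]-\mathbb E_P[\psi_s]$ for every $P\in\mathcal P_N$. ■

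Under (3.13), each $H(x,t,\cdot)$ has Lipschitz modulus at most two, so half of this lower bound also applies under the Kantorovich metric. In this instance, approximating the ambiguity set to a small fixed accuracy takes $e^{\Omega(m)}$ scenarios. By Proposition 2.1(i), approximating the robust dominance constraint to the same accuracy takes only polynomially many.
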